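\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\spn}[1]{\mathrm{sp}(#1)}

\title{\bf Why do discounted-optimal policies end up optimizing the gain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a direct proof of Boone's bound on the discount factor beyond
which discounted optimality implies gain optimality, for arbitrary finite MDPs.
Two policies are compared through one non-negative sequence, and the bound
follows from one telescoping sum, with no intermediate lemma. The same sum
removes a factor of two from Boone's bound for ergodic MDPs.
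\end{abstract}

\section{Setting and main result}

Fix a Markov decision process (MDP) with a finite state space $\Xc$, finitely
many actions and mean rewards $r(x,a)$. It may be multichain and periodic. Our
notation is that of \cite{boone}. Policies are deterministic and stationary. A
policy $\pi$ has a transition matrix $P^\pi$ and a reward vector $r^\pi$. Run
from $x$, it produces state-action pairs $Z_t=(X_t,A_t)$, with expectation
$\E^\pi_x$. We use four scores:
\begin{itemize}
  \item the $T$-step score $\J_T^\pi(x):=\sum_{t<T}\E_x^\pi[r(Z_t)]$;
  \item the discounted score
        $\V_\beta^\pi(x):=\sum_{t\ge0}\beta^t\,\E_x^\pi[r(Z_t)]$,
        where $0\le\beta<1$;
  \item the gain $g^\pi:=\lim_{T\to\infty}\J_T^\pi/T$;
  \item the bias $h^\pi(x)$, which is the Ces\`aro limit of
        $\sum_{t<T}\E_x^\pi[r(Z_t)-g^\pi(X_t)]$.
\end{itemize}
These limits exist, and they satisfy the Poisson equations
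\cite[Section~8.2]{puterman}:\footnote{Both come from $\J_{T+1}=r+P\J_T$
(dropping $\pi$). Dividing by $T$ and letting $T\to\infty$ gives $g=Pg$. So $h$
is the Ces\`aro limit of $\J_T-Tg$, and the identity
$\J_{T+1}-(T+1)g=r-g+P(\J_T-Tg)$ gives $h=r-g+Ph$.}
\begin{equation}\label{eq:poisson}
  P^\pi g^\pi=g^\pi,
  \qquad
  r^\pi=g^\pi+h^\pi-P^\pi h^\pi .
\end{equation}

Write $\Pi^*_\beta$ for the set of policies that maximize $\V_\beta^\pi$ at
every state, and $\Pi^*_{-1}$ for the set of those that maximize $g^\pi$ at every
state. Fix a bias-optimal policy $\pi^*$, that is, a member of $\Pi^*_{-1}$ whose
bias is everywhere largest within that set. Its gain and bias are $g^*$ and
$h^*$. The span of a vector $u$ is $\spn{u}:=\max u-\min u$.

By \cite{blackwell}, $\Pi^*_\beta\subseteq\Pi^*_{-1}$ when $\beta$ is close
enough to $1$. How close is measured by the threshold\footnote{We let $b$ range
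over $\mathbb{R}$ so that the bounds also hold when their right-hand sides are
negative. To restrict to $b\ge0$, take positive parts on both sides. We set
$\inf\emptyset=+\infty$, and $c/0=+\infty$ for $c>0$.}
\[
  \beta_{-1}:=\inf\bigl\{b\in\mathbb{R}:
  \Pi^*_\beta\subseteq\Pi^*_{-1}
  \text{ for all $\beta\in[0,1)$ with $\beta>b$}\bigr\}.
\]
For rational data, this threshold and its Blackwell analogue have been bounded in
terms of the size of the instance \cite{gcp,ggk,aggk}. Our subject is the bound
\eqref{eq:main} in terms of gains and biases, which is \cite[Theorem~1]{boone}.
We prove it through the slightly finer inequality \eqref{eq:compare}.

\begin{theorem}\label{thm:main}
In every finite MDP,
\begin{equation}\label{eq:main}
  \beta_{-1}\le 1-\inf_{(x,\pi)\,:\,g^\pi(x)<g^*(x)}\;
  \frac{g^*(x)-g^\pi(x)}{\spn{h^*}+\spn{h^\pi}} .
\end{equation}
More precisely, for every policy $\pi$, state $x$ and $\beta\in[0,1)$,
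\begin{equation}\label{eq:compare}
  \V_\beta^{\pi^*}(x)-\V_\beta^{\pi}(x)
  \ge \frac{g^*(x)-g^\pi(x)}{1-\beta}-H^\pi(x),
\end{equation}
where $H^\pi(x):=\bigl(\max h^*-h^*(x)\bigr)+\bigl(h^\pi(x)-\min h^\pi\bigr)$.
\end{theorem}

Boone derives \eqref{eq:main} from an estimate for each policy taken separately:
\begin{equation}\label{eq:old}
  \bigl\|\V_\beta^\pi-g^\pi/(1-\beta)\bigr\|_\infty\le\spn{h^\pi}.
\end{equation}
He first bounds $\J_T^\pi-Tg^\pi$, then passes to \eqref{eq:old} by a Cauchy
product of power series, and finally applies \eqref{eq:old} to $\pi$ and to
$\pi^*$. We know of no later proof of \eqref{eq:main} itself, but the
reinforcement learning literature has quicker routes to estimates of the form
\eqref{eq:old}. For the optimal value under a constant optimal gain,
\cite[Lemma~2]{wei} sums the Bellman equation with discount weights and regroups
the terms. The matrix form of this computation \cite{zc24,zc25} covers multichain
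policies. Another route, used for constant gains in \cite[Lemma~3]{ycc} and
\cite[Appendix~C]{clz}, shifts the bias into a subsolution and a supersolution of
the discounted Bellman equation.

Our proof, given in Section~\ref{sec:proof}, does without \eqref{eq:old}. It
borrows two standard devices. One is to shift a bias until it has a sign, as in
the last route. The other is the telescoping sum behind potential-based reward
shaping \cite{ng}. Our contribution is to apply them once, to the difference
between the expected rewards of the two policies. The theorem then reduces to the
inequality $\phi\ge\beta\phi$ for a number $\phi\ge0$.

Both spans are needed in \eqref{eq:main}. Figure~\ref{fig:example} shows this by
adding a parameter to Boone's example, which is the case $c=0$ up to a shift of
the rewards.

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[>=stealth]
    \node[circle, draw] (s0) at (0,0) {$0$};
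    \node[circle, draw] (s1) at (3,0) {$1$};
    \node[circle, draw] (s2) at (-3,0) {$2$};
    \draw[->] (s0) to node[above] {$\epsilon-c$} (s1);
    \draw[->] (s0) to node[above] {$d$} (s2);
    \path[->] (s1) edge[loop right] node {$\epsilon$} (s1);
    \path[->] (s2) edge[loop left] node {$0$} (s2);
  \end{tikzpicture}
  \caption{Arcs are deterministic actions, labelled by their rewards. Here
  $c,d\ge0$ and $0<\epsilon<c+d$.}
  \label{fig:example}
\end{figure}

The only gain-optimal policy $\pi^*$ moves right, and the other policy $\pi$
moves left. We have $g^*(0)-g^\pi(0)=\epsilon$, $h^*=(-c,0,0)$, $h^\pi=(d,0,0)$
and
\[
  \V_\beta^{\pi^*}(0)-\V_\beta^\pi(0)=\frac{\epsilon}{1-\beta}-c-d .
\]
So \eqref{eq:compare} is an equality at $x=0$, and
$\beta_{-1}=1-\epsilon/(c+d)$ attains \eqref{eq:main}.

\section{A sharper bound for ergodic MDPs}

When gains do not depend on the initial state, we are free to choose $x$ in
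\eqref{eq:compare}. This is the case in \emph{ergodic} MDPs, where every $P^\pi$
is irreducible. Assume that some policy is not gain-optimal, and let $\Delta_g$
be the least positive value of $g^*(x)-g^\pi(x)$. Let
$\tau_y:=\inf\{t\ge0:X_t=y\}$ and
$\overline D:=\max_{\pi,x,y}\E_x^\pi[\tau_y]$.

\begin{theorem}\label{thm:ergodic}
In every finite ergodic MDP,
\[
  \beta_{-1}\le 1-\frac{\Delta_g}{\spn{h^*}}
  \le 1-\frac{\Delta_g}{\spn{r}\,\overline D}.
\]
\end{theorem}

The last denominator is half of the one in \cite[Theorem~2]{boone}. That
$\spn{h^*}$ alone controls the loss of gain in this setting is already known from
average-to-discounted reductions; see \cite[Theorem~1]{wwy} for a version with a
larger constant.

\begin{proof}
Let $\pi\notin\Pi^*_{-1}$, and let $x$ minimize $h^\pi$. Then
$H^\pi(x)\le\spn{h^*}$. Gains are constant, so $g^*(x)-g^\pi(x)\ge\Delta_g$. By
\eqref{eq:compare}, $\pi\notin\Pi^*_\beta$ as soon as
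$(1-\beta)\spn{h^*}<\Delta_g$. This is the first inequality.

For the second we argue as in \cite{boone}. Hitting times have finite mean, so
\eqref{eq:poisson} and optional stopping give, for all states $x$ and $y$,
\[
  h^*(x)-h^*(y)
  =\E_x^{\pi^*}\Bigl[\,\sum_{t<\tau_y}\bigl(r(Z_t)-g^*(X_t)\bigr)\Bigr]
  \le\spn{r}\,\overline D. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Fix $\pi$, $x$ and $\beta$. Put $\Delta:=g^*(x)-g^\pi(x)$, and consider the
bounded sequence
\[
  \phi_t:=\E_x^{\pi^*}\bigl[\max h^*-h^*(X_t)\bigr]
         +\E_x^{\pi}\bigl[h^\pi(X_t)-\min h^\pi\bigr]\ \ge\ 0 .
\]
By \eqref{eq:poisson},
$\E_x^\pi[r(Z_t)]=g^\pi(x)+\E_x^\pi[h^\pi(X_t)-h^\pi(X_{t+1})]$, and likewise for
$\pi^*$. Subtracting, and using $\phi_{t+1}\ge\beta\phi_{t+1}$, we get
\begin{align*}
  \V_\beta^{\pi^*}(x)-\V_\beta^{\pi}(x)
  &=\sum_{t\ge0}\beta^t\,(\Delta+\phi_{t+1}-\phi_t)\\
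  &\ge\sum_{t\ge0}\beta^t\,(\Delta+\beta\phi_{t+1}-\phi_t)
  \;=\;\frac{\Delta}{1-\beta}-\phi_0 ,
\end{align*}
since the terms $\beta^{t+1}\phi_{t+1}-\beta^t\phi_t$ telescope. As
$\phi_0=H^\pi(x)$, this is \eqref{eq:compare}.

If $\pi\notin\Pi^*_{-1}$, choose $x$ with $\Delta>0$. When $\beta$ exceeds the
right-hand side of \eqref{eq:main}, we have
$\Delta/(1-\beta)>\spn{h^*}+\spn{h^\pi}\ge\phi_0$. Hence
$\V_\beta^{\pi^*}(x)>\V_\beta^\pi(x)$, and $\pi\notin\Pi^*_\beta$.
\end{proof}

\begin{remark}
All the proofs recalled in Section~1 start from \eqref{eq:poisson} or its
optimality version, and each has a further step that is absent here. Boone's
needs the finite-horizon bound and the product of series. The matrix proof inverts
$I-\beta P^\pi$, then expands and regroups $(I-\beta P^\pi)^{-1}(I-P^\pi)$ to
exhibit a difference of stochastic matrices. The subsolution proof needs the
discounted Bellman equation and a comparison principle for its operator. Beyond
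\eqref{eq:poisson}, the proof above uses only the definition of $\V_\beta^\pi$
and the sign of $\phi_t$.
\end{remark}

\end{document}
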